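# Dynamic Regret of Gray-Box Feedback Optimization: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the dynamic regret bound of He, Muehlebach, Bolognani, and Dörfler for gray-box feedback optimization. Their controller mixes an inexact model-based gradient with a model-free estimate. Standard analyses of this estimate pass through a smoothed objective and Stokes' theorem. We replace both by one reflection and the mean value theorem, after which a single convexity inequality controls both directions. We further absorb the model error into the movement of the optimal point. The proof recovers the full theorem, including its dependence on the horizon, the dimension, and the path length. It does not need Lipschitz gradients, and the general bound places no restriction on the model error.

## 1. Introduction

Feedback optimization steers a physical system toward an efficient operating point by running an optimization algorithm on its measured outputs (Hauswirth et al., 2024). A gradient step of this kind requires the input-output sensitivity of the system. An approximate sensitivity gives a biased step, whereas random exploration gives a noisy one.

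The gray-box controller of He et al. (2024) interpolates between the two. Their main result, Theorem 4.2, concerns $T$ steps with $p$ inputs. It bounds the dynamic regret by $\mathcal O(p^{2/3}T^{3/4}(C_T+1))$ plus a weighted sum of sensitivity errors, where $C_T$ is the distance traveled by the optimal point. This article proves that theorem from first principles.

### 1.1. Related Work

**Online gradient descent** is analyzed by telescoping the squared distance to a comparator. This argument and its extension to moving comparators are due to Zinkevich (2003), and we use it too. For inexact gradients, Bedi et al. (2018) and Ajalloeian et al. (2020) bound the regret in terms of the path length and the cumulative error.

**One-point gradient estimates** on the sphere were analyzed by Flaxman et al. (2005). They show through Stokes' theorem that the mean of the estimate is the gradient of the objective averaged over a ball. This route is followed in textbooks (Hazan, 2022; Lattimore, 2026), in the dynamic analysis of Zhao et al. (2021), and, via Gao et al. (2018), by He et al. (2024). Recently, He & Zhang (2026) applied convexity directly under the integral, but their argument still rests on the divergence theorem. Subtracting the previous function value as a baseline was suggested by Flaxman et al. (2005) and developed by Zhang et al. (2020).

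**Symmetry arguments** are classical for perturbations with independent random signs (Spall, 1992). See also Hikima & Takeda (2025), who reduce each coordinate of such an estimate to a one-dimensional difference. Trading a factor $s$ for a derivative weighted by $s^2$ is the mechanism of the zero-bias transformation (Goldstein & Reinert, 1997). The fact that a gradient at a nearby point is an approximate subgradient is also standard (Devolder et al., 2014). Our step is to apply these ideas on the sphere, along the single direction from the optimal point to the iterate. We are not aware of an earlier regret analysis that does so.

### 1.2. Motivations and Contributions

Stokes' theorem identifies the whole mean vector of the gradient estimate. A regret bound only needs a lower bound on one component of that vector. This weaker statement has a much simpler proof, and it leads to the following contributions.

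- We bound that component by a reflection and the mean value theorem. No smoothed objective, divergence theorem, or differentiation under the integral is involved.
- We handle both update directions with one inequality. We also handle the model error and the path length with one triangle inequality.
- We obtain the theorem of He et al. (2024) for the same controller and parameters, under weaker assumptions and with explicit constants.

Sections 2 and 3 recall the problem and the controller. Section 4 states the results, Section 5 compares the proofs, and Section 6 concludes. The appendix contains the complete proofs.

## 2. Problem Formulation

The system has the steady-state map

$$y=h(u,d), \tag{1}$$

with input $u\in\mathbb R^p$, output $y\in\mathbb R^q$, and disturbance $d\in\mathbb R^r$. Sequences of disturbances $d_k$ and objectives $\Phi_k(u,y)$ are fixed but not known in advance. The problem at time $k$ is

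$$\min_{u\in\mathcal U}\ \tilde\Phi_k(u),\qquad \tilde\Phi_k(u)\triangleq\Phi_k(u,h(u,d_k)), \tag{2}$$

and $u_k^*$ denotes a minimizer. We use the Euclidean norm for vectors and the induced norm for matrices. The closed unit ball of $\mathbb R^p$ is $\mathbb B_p$.

**Assumption 2.1.** The maps $h(\cdot,d_k)$ and $\Phi_k$ are differentiable.

**Assumption 2.2.** The constraint set $\mathcal U$ is convex and compact, and its diameter is at most $D$.

**Assumption 2.3.** Every $\tilde\Phi_k$ is convex and $M$-Lipschitz, and every $\Phi_k$ is $M_\Phi$-Lipschitz in $y$.

**Assumption 2.4.** For some $G\ge0$ and $\tau>0$, we have $|\tilde\Phi_k|\le G$ on $\mathcal U+\tau\mathbb B_p$ for all $k$.

These are the assumptions of He et al. (2024), with $M$ and $M_\Phi$ the suprema of their bounded sequences of Lipschitz constants. We omit their requirement that $\nabla\tilde\Phi_k$ be Lipschitz. Differentiability of $\Phi_k$ is implicit in their use of the chain rule, which at an input $u_k$ with output $y_k=h(u_k,d_k)$ reads

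$$\nabla\tilde\Phi_k(u_k)=\nabla_u\Phi_k(u_k,y_k)+H_k^\top\nabla_y\Phi_k(u_k,y_k). \tag{3}$$

Here $H_k\triangleq\nabla_uh(u_k,d_k)$ is the true sensitivity.

## 3. The Running Gray-Box Controller

The controller of He et al. (2024) knows only an approximation $\hat H_k$ of $H_k$, with error $\epsilon_{H,k}\triangleq\|\hat H_k-H_k\|$. Given a step size $\eta>0$, a radius $\delta\in(0,\tau]$, and deterministic weights $\alpha_k\in[0,1]$, it performs for $k\ge1$

$$u_k=w_k+\delta v_k, \tag{4a}$$

$$\hat\phi_{k,1}=\nabla_u\Phi_k(u_k,y_k)+\hat H_k^\top\nabla_y\Phi_k(u_k,y_k), \tag{4b}$$

$$\hat\phi_{k,2}=\frac p\delta\big(\tilde\Phi_k(u_k)-\tilde\Phi_{k-1}(u_{k-1})\big)v_k, \tag{4c}$$

$$\hat\phi_k=\alpha_k\hat\phi_{k,1}+(1-\alpha_k)\hat\phi_{k,2}, \tag{4d}$$

$$w_{k+1}=\mathrm{Proj}_{\mathcal U}(w_k-\eta\hat\phi_k). \tag{4e}$$

The initial points satisfy $w_1\in\mathcal U$ and $u_0\in\mathcal U+\delta\mathbb B_p$. The vector $v_k$ is uniform on the unit sphere and independent of the past, in particular of $(w_k,u_{k-1})$. The matrix $\hat H_k$ may depend on all data up to and including time $k$.

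He et al. (2024) match the weights to the accuracy of the model. For constants $\bar\epsilon,C>0$, both of their rules take the form

$$\epsilon_{H,k}\le\frac{\bar\epsilon}{(k+1)^\theta},\qquad \alpha_k=\min\Big\{\frac{C}{(k+1)^{1/4-\theta}},\,1\Big\}. \tag{5}$$

**Case 1: Bounded error.** The choice $\theta=0$ gives their conditions (6) and (7).

**Case 2: Vanishing error.** The choice $\theta\in(0,\frac14)$ gives their conditions (8) and (9).

## 4. Performance Certificates

We compare the controller with the step that it would take from the same state if $\hat H_k$ were exact. Define

$$\phi_k\triangleq\alpha_k\nabla\tilde\Phi_k(u_k)+(1-\alpha_k)\hat\phi_{k,2},\qquad z_k\triangleq w_k-u_k^*. \tag{6}$$

Our only lemma says that, on average and along $z_k$, the direction $\phi_k$ is almost as good as a true gradient.

**Lemma 4.1.** *Under Assumptions 2.1–2.4, every $k\ge1$ satisfies*

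$$\mathbb E[\phi_k^\top z_k]\ \ge\ \mathbb E[\tilde\Phi_k(w_k)]-\tilde\Phi_k(u_k^*)-2M\delta .$$

The proof is in Appendix A.1.

The dynamic regret, the path length, and the weighted model error are

$$\mathrm{Reg}^d_T\triangleq\sum_{k=1}^T\big(\mathbb E[\tilde\Phi_k(w_k)]-\tilde\Phi_k(u_k^*)\big),\qquad C_T\triangleq\sum_{k=1}^T\|u_k^*-u_{k-1}^*\|,\qquad S_T\triangleq\sum_{k=1}^T\mathbb E[\alpha_k\epsilon_{H,k}].$$

The expectation in $S_T$ appears because $H_k$ depends on the random input $u_k$. He et al. (2024) treat the errors as deterministic, in which case $S_T$ is their sum $\sum_k\alpha_k\epsilon_{H,k}$.

**Theorem 4.2.** *Under Assumptions 2.1–2.4, and with $B\triangleq\max\{M,2pG/\delta\}$, the controller (4) satisfies*

$$\mathrm{Reg}^d_T\le\frac{D^2+2DC_T}{2\eta}+\frac{\eta TB^2}{2}+2M\delta T+DM_\Phi S_T. \tag{7}$$

*For $\eta=p^{-2/3}T^{-3/4}$ and $\delta=\min\{p^{1/3}T^{-1/4},\tau\}$, it satisfies*

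$$\mathrm{Reg}^d_T=\mathcal O\big(p^{2/3}T^{3/4}(C_T+1)+S_T\big). \tag{8}$$

*If (5) holds as well, then*

$$\mathrm{Reg}^d_T=\mathcal O\big(p^{2/3}T^{3/4}(C_T+1)\big). \tag{9}$$

*These bounds hold for all $p,T\ge1$. The constant in (8) depends only on $D,G,M,M_\Phi,\tau$, and the one in (9) depends also on $C\bar\epsilon$.*

The proof is in Appendix A.2.

Bounds (8) and (9) are the two claims of Theorem 4.2 of He et al. (2024). Since (8) places no condition on $\hat H_k$, it covers all three of their accuracy regimes, including errors that decay with exponent $\theta\ge\frac14$.

*Remark 4.3.* The same proof benefits from smoothness when it is available. If every $\tilde\Phi_k$ is $L$-smooth, then $2M\delta T$ in (7) can be replaced by $L\delta^2T/2$. The choices $\eta=(pT)^{-2/3}$ and $\delta=\min\{p^{1/3}T^{-1/6},\tau\}$ then improve (8) to $\mathcal O((pT)^{2/3}(C_T+1)+S_T)$, as verified in Appendix A.3. The rate $(pT)^{2/3}$ is known for the static regret of model-free methods (Zhang et al., 2020).

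The guarantee for the inputs actually applied, Corollary 4.4 of He et al. (2024), also follows.

**Corollary 4.4.** *Bounds (8) and (9) remain valid when $w_k$ is replaced by $u_k$ in the definition of $\mathrm{Reg}^d_T$.*

*Proof.* Since $\|u_k-w_k\|=\delta$, the regret changes by at most $M\delta T\le Mp^{1/3}T^{3/4}$. □

## 5. Comparison of Proofs

The table lists what each proof uses for each part of the argument.

| Part | He et al. (2024) | This article |
|---|---|---|
| Model-free direction | Smoothed objective, Stokes identity for its gradient, its convexity, and two approximation errors | A reflection and the mean value theorem, followed by (10) |
| Model-based direction | Separate bias estimate from smoothness | The same inequality (10) |
| Sensitivity error | Estimated in both the bias and the second moment | The triangle inequality (13) |
| Moving optimal point | Expansion and regrouping of squared distances | The same inequality (13) |
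| Imported results | Smoothing lemma of Gao et al. (2018) | None |

The obvious elementary alternative to Stokes' theorem is a Taylor expansion at $w_k$, but its direct use gives a weaker result. Let $s$ be the component of $v_k$ along $z_k$. The remainder, of size up to $L\delta^2/2$, is multiplied by $p|s|\|z_k\|/\delta$. Since $p\,\mathbb E|s|$ has order $\sqrt p$, this estimate yields $p^{5/6}$ in place of $p^{2/3}$ in (8).

We instead expand at the point obtained from $u_k$ by deleting the component of the perturbation along $z_k$. The increment then carries its own factor $s$. The resulting weight $ps^2$ is nonnegative and has mean exactly one, so no power of $p$ is lost.

## 6. Conclusion

The regret bound of the gray-box controller follows from a reflection, the mean value theorem, and one telescoping sum. The reflection shows that, along the direction that matters, the model-free estimate acts as an average of gradients near the iterate. The exact model-based direction is one such gradient, and the model error acts as additional movement of the optimal point.

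## A. Appendix

### A.1. Proof of Lemma 4.1

Condition on $(w_k,u_{k-1})$ and drop the index $k$. Put $f=\tilde\Phi_k$ and $\gamma=f(w)-f(u^*)-2M\delta$. It suffices to show that $\nabla f(u)^\top z$ and $\hat\phi_2^\top z$ both have conditional mean at least $\gamma$.

Because $f$ is convex and $M$-Lipschitz, every $\xi$ in the ball $w+\delta\mathbb B_p$ satisfies

$$\nabla f(\xi)^\top z\ \ge\ \nabla f(\xi)^\top(\xi-u^*)-M\delta\ \ge\ f(\xi)-f(u^*)-M\delta\ \ge\ \gamma. \tag{10}$$

Taking $\xi=u$ settles the first direction.

For the second, choose a unit vector $e$ with $z=\|z\|e$, and set

$$s=e^\top v,\qquad x=w+\delta(v-se).$$

The reflection $v\mapsto v-2se$ preserves the law of $v$, fixes $x$, and changes the sign of $v^\top z=s\|z\|$. Hence $v^\top z$ and $f(x)\,v^\top z$ both have mean zero. We may therefore replace the constant baseline $\tilde\Phi_{k-1}(u_{k-1})$ in (4c) by $f(x)$ without changing the mean of $\hat\phi_2^\top z$.

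The points $x$ and $u=x+\delta se$ lie in $w+\delta\mathbb B_p$. By the mean value theorem, $f(u)-f(x)=\delta s\,\nabla f(\xi)^\top e$ for some $\xi$ between them. Thus (10) gives

$$\frac p\delta\big(f(u)-f(x)\big)\,v^\top z\ =\ ps^2\,\nabla f(\xi)^\top z\ \ge\ ps^2\gamma. \tag{11}$$

Finally, $\mathbb E[ps^2]=1$, since the $p$ squared coordinates of $v$ sum to one and each has the law of $s^2$. Taking the means of the two outer terms of (11) shows that $\hat\phi_2^\top z$ has conditional mean at least $\gamma$. □

### A.2. Proof of Theorem 4.2

*Proof of (7).* Assumptions 2.3 and 2.4 give $\|\phi_k\|\le B$. Comparing (3) with (4b) gives $\|\hat\phi_k-\phi_k\|\le M_\Phi\alpha_k\epsilon_{H,k}$. The point $u_{T+1}^*$ does not occur in the statement, so we reset it to $u_T^*$.

Let $a_k=\|\mathrm{Proj}_{\mathcal U}(w_k-\eta\phi_k)-u_k^*\|$. Nonexpansiveness of the projection and the triangle inequality yield

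$$a_k^2\ \le\ \|z_k-\eta\phi_k\|^2\ \le\ \|z_k\|^2-2\eta\,\phi_k^\top z_k+\eta^2B^2, \tag{12}$$

$$\|z_{k+1}\|-a_k\ \le\ \eta M_\Phi\alpha_k\epsilon_{H,k}+\|u_{k+1}^*-u_k^*\|. \tag{13}$$

Multiply (13) by $\|z_{k+1}\|+a_k\in[0,2D]$ and add (12) to obtain

$$2\eta\,\phi_k^\top z_k\le\|z_k\|^2-\|z_{k+1}\|^2+\eta^2B^2+2D\big(\eta M_\Phi\alpha_k\epsilon_{H,k}+\|u_{k+1}^*-u_k^*\|\big).$$

Sum over $k=1,\dots,T$, use $\|z_1\|\le D$, divide by $2\eta$, and take expectations. Lemma 4.1 then gives (7).

*Proof of (8).* Write $R=p^{2/3}T^{3/4}=1/\eta$. In all cases $\delta T\le R$.

If $\delta=\tau$, then $\mathrm{Reg}^d_T\le2GT\le2GR/\tau$ directly. Otherwise $p/\delta=R/\sqrt T\ge1$, so $\eta TB^2\le\max\{M,2G\}^2R$, and (7) gives

$$\mathrm{Reg}^d_T\le\Big(\tfrac12D^2+DC_T+\tfrac12\max\{M,2G\}^2+2M\Big)R+DM_\Phi S_T.$$

*Proof of (9).* Under (5), we have $S_T\le C\bar\epsilon\sum_{k=1}^T(k+1)^{-1/4}\le\frac43C\bar\epsilon\,T^{3/4}$. Substituting this into (8) completes the proof. □

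### A.3. Verification of Remark 4.3

This part is not needed for Theorem 4.2. In the notation of Appendix A.1, convexity and $L$-smoothness give

$$\nabla f(\xi)^\top(\xi-u^*)\ge f(\xi)-f(u^*),\qquad \nabla f(\xi)^\top(w-\xi)\ge f(w)-f(\xi)-\tfrac12L\delta^2.$$

Their sum is $\nabla f(\xi)^\top z\ge f(w)-f(u^*)-L\delta^2/2$. Using this in place of (10) replaces $2M\delta$ by $L\delta^2/2$ in Lemma 4.1 and in (7).

Now put $R=(pT)^{2/3}=1/\eta$. The stated radius satisfies $\delta^2T\le R$. If $\delta=\tau$, then $\mathrm{Reg}^d_T\le2GT\le2GR/\tau^2$. Otherwise $p/\delta=R/\sqrt T\ge1$, and the computation in the proof of (8) applies with $L/2$ in place of the summand $2M$. □
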